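# Discrete Newton's Algorithm for Submodular Line Search over Crossing, Triple and Parity Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the line search problem $\max\{\delta : \delta a(S)\le f(S)\text{ for all } S\in\mathcal S\}$, where $\mathcal S$ is a family of subsets of an $n$-element set, $f$ is submodular and nonnegative on $\mathcal S$, and $a\in\mathbb R^n$ is arbitrary. Strongly polynomial bounds on the number of iterations of the discrete Newton's algorithm are known when $f$ is modular [Radzik, 1998] and when $\mathcal S$ contains every set [Goemans et al., 2017]. We determine the worst-case number of iterations, over all functions, directions and starting points, for the classical families on which submodular minimization is tractable. It is $\Theta(n^2)$ for crossing families, $\Theta(n^3)$ for triple families and $\Theta(n^4)$ for parity families. The cubic bound is attained by the sets of odd size. For the sets with a prescribed size modulo a fixed prime power $m$, it lies between $\Omega(n^{m+1})$ and $O(n^{2m})$. Our main tool holds for arbitrary set functions: a run of $t$ iterations yields a single feasible point whose slacks contain a geometrically increasing sequence of length $t/4-O(n^2\log n)$.

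**Keywords:** Discrete Newton's algorithm, submodular functions, line search, crossing families, triple families, parity families, geometrically increasing sequences

## 1 Introduction

Fix a ground set $V$ of size $n$, a family $\mathcal S\subseteq 2^V$ and a submodular function $f:2^V\to\mathbb R$. Writing $x(S)=\sum_{v\in S}x_v$, let
$$P_{\mathcal S}(f)=\{x\in\mathbb R^V : x(S)\le f(S)\text{ for all }S\in\mathcal S\}.$$
Many inequality systems are indexed by a proper subfamily of $2^V$, for instance by odd sets in matching theory and by crossing families in the theory of submodular flows. We want to know how far one can move inside $P_{\mathcal S}(f)$ from a given point in a direction $a$. After a translation the point is the origin, so $f\ge0$ on $\mathcal S$, and the task is to compute
$$\delta^*=\max\{\delta : \delta a(S)\le f(S)\text{ for all }S\in\mathcal S\}.\tag{1}$$
We assume that $a(S)>0$ for some $S\in\mathcal S$, so that $0\le\delta^*<\infty$. The discrete Newton's algorithm solves (1) by repeatedly making a most violated inequality tight.

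**Algorithm 1:** DISCRETE NEWTON'S ALGORITHM OVER $\mathcal S$

> **input:** $f$, $\mathcal S$, $a$ and any $\delta_1\ge\delta^*$
>
> **for** $i=1,2,\dots$
> 1. Let $S_i$ be any maximizer of $\delta_ia(S)-f(S)$ over $\mathcal S$, and let $h_i$ be the maximum.
> 2. If $h_i=0$, return $\delta_i$.
> 3. Set $g_i=a(S_i)$ and $\delta_{i+1}=f(S_i)/g_i$.

Two strongly polynomial analyses are classical. For modular $f$ and arbitrary $\mathcal S$, [Radzik, 1998] bounds the number of iterations by $O(n^2\log^2n)$, later improved to $O(n^2\log n)$ [Wang et al., 2006]. For submodular $f$ and $\mathcal S=2^V$, [Goemans et al., 2017] prove a bound of $n^2+O(n\log^2n)$, and remark that their argument does not cover general families. The two results cannot be combined in full: on the sets of size $\lfloor n/2\rfloor$, the algorithm can take exponentially many iterations (Section 4). But there a single iteration is already intractable. We therefore ask what happens on the families for which an iteration can be carried out in polynomial time.

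We recall these families. A *ring family* is closed under union and intersection. Throughout, $\mathcal L$ is a ring family containing $\mathcal S$; the main case is $\mathcal L=2^V$.

- $\mathcal S$ is a *crossing family* if $X\cap Y,X\cup Y\in\mathcal S$ whenever $X,Y\in\mathcal S$, $X\cap Y\ne\emptyset$ and $X\cup Y\neq V$.
- $\mathcal S$ is a *triple family* if, for all $X,Y\in\mathcal L$, whenever three of $X,Y,X\cap Y,X\cup Y$ lie outside $\mathcal S$, so does the fourth. The sets of odd size are an example.
- $\mathcal S$ is a *parity family* if, for all $X,Y\in\mathcal L\setminus\mathcal S$, either both or neither of $X\cap Y$ and $X\cup Y$ lie in $\mathcal S$. Triple families and complements of ring families are examples.

Polynomial-time minimization is shown in [Grötschel et al., 1988] for the first two classes and in [Goemans and Ramakrishnan, 1995] for the third. The latter algorithm tries all ways of forcing a few elements in and out, as do the later ones for congruency constraints [Nägele et al., 2019] and for complements of hierarchical lattices [Mizutani, 2026]. We give a name to the property they exploit. Let
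$$\mathcal L(A,B)=\{X\in\mathcal L : A\subseteq X,\ X\cap B=\emptyset\}.$$
We say that $\mathcal S$ has *depth at most $d$* if, whenever a submodular function has a unique minimizer $T$ over $\mathcal S$, the set $T$ also minimizes it over some $\mathcal L(A,B)\ni T$ with $|A|,|B|\le d$.

Let $\tau(\mathcal S)$ be the largest number of iterations of Algorithm 1, over all submodular $f$ that are nonnegative on $\mathcal S$, all $a$ and $\delta_1$, and all ways of breaking ties.

**Theorem 1.** *The maximum of $\tau(\mathcal S)$ over the families on $n$ elements is*

*(i) $\Theta(n^2)$ for crossing families;*

*(ii) $\Theta(n^3)$ for triple families, and the family of odd sets attains this order;*

*(iii) $\Theta(n^4)$ for parity families;*

*(iv) $\Theta(n^{2d+2})$ for families of depth at most $d$, for each fixed $d\ge1$.*

*Moreover, if $m\ge2$ is a fixed prime power and $\mathcal S=\{S\subseteq V:|S|\equiv r \pmod m\}$, then $\tau(\mathcal S)$ is $\Omega(n^{m+1})$ and $O(n^{2m})$. All the lower bounds hold with $f\geq 0$ on $2^V$ and $f(\emptyset)=0$.*

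Thus deleting the inequalities of the even sets from a submodular polyhedron raises the worst case by a factor of order $n$. To our knowledge, no strongly polynomial iteration bound was known for any of these classes. The theorem concerns Algorithm 1 itself, and we do not claim that this is the fastest way to solve (1). For $\mathcal S=2^V$, a fast weakly polynomial method is given in [Gupta and Zhu, 2026].

Call $T_1,\dots,T_q$ a *geometric sequence* for a function $\sigma$ if $\sigma(T_1)>0$ and $\sigma(T_{i+1})\ge2\sigma(T_i)$ for all $i<q$. Such sequences drive the proof in [Goemans et al., 2017], where each stretch of iterations has its own function. The stretches can be joined there because the ring family generated by a list of sets does not depend on any function. For triple families the relevant ring families do depend on the function, so we need one function for the entire run.

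**Theorem 2.** *Let $\mathcal S\subseteq2^V$ be any family and $f:\mathcal S\to\mathbb R_+$ any function. If Algorithm 1 performs $t$ updates, then there is a point $x\in P_{\mathcal S}(f)$ such that some $t/4-O(n^2\log n)$ of the sets $S_t,\dots,S_1$ form a geometric sequence for $f-x$.*

The closest earlier statement is in [Dadush et al., 2021], who add a look-ahead step to the algorithm so that the slacks at $\delta^*a$ decrease geometrically. Theorem 2 leaves the algorithm unchanged and instead moves the reference point off the line.

Section 2 bounds the length of geometric sequences in each class. Section 3 proves Theorem 2 and the upper bounds of Theorem 1. Section 4 gives one construction from which all the lower bounds follow.

## 2 Geometric sequences in set families

The functions in this section are nonnegative on $\mathcal S$ but may be very negative elsewhere. This is the source of the difficulty: sets of small value can have a union of large value when their intersection lies outside $\mathcal S$.

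**Theorem 3.** *Let $f$ be submodular and nonnegative on $\mathcal S$. A geometric sequence for $f$ consisting of members of $\mathcal S$ has length*

*(i) at most $8n^2+4$ if $\mathcal S$ is a crossing family;*

*(ii) $O((n+1)^{2d+2})$ if $\mathcal S$ has depth at most $d$;*

*(iii) $O(n^3)$ if $\mathcal S$ is a triple family.*

### 2.1 Crossing families

Covering a crossing family by $O(n)$ ring families would give a cubic bound. We save a factor of $n$ by following connected components, in the spirit of the quadratic-size representations of [Gabow, 1995]. The weights in the next lemma do not depend on the function.

**Lemma 1.** *Let $T_1,\dots,T_q$ be distinct members of a crossing family $\mathcal S$. There are nonnegative integers $k_1,\dots,k_q$ with sum at most $4n^2+2$ such that*
$$\phi(T_i)\le\sum_{j\le i}k_j\,\phi(T_j)$$
*for every $i$ and every submodular $\phi$ that is nonnegative on $\mathcal S$.*

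*Proof.* Give weight 1 to $\emptyset$ and $V$ if they occur. Fix $v_0\in V$ and split the other sets according to whether they contain $v_0$. Taking complements exchanges the two groups and preserves the hypotheses. It is therefore enough to find weights of sum at most $2n^2$ when all the $T_i$ are nonempty and avoid $v_0$.

If $X,Y\in\mathcal S$ intersect and avoid $v_0$, then $X\cap Y$ and $X\cup Y$ are in $\mathcal S$, and hence
$$\max\{\phi(X\cap Y),\phi(X\cup Y)\}\le\phi(X)+\phi(Y).\tag{2}$$

For $v\in V$, consider the hypergraph formed by those of $T_1,\dots,T_{i-1}$ that avoid $v$. Its connected components partition the elements that it covers. Call $T_i$ *new at $v$* if it avoids $v$ and is not contained in one of these components. Adding a set that is new at $v$ increases
$$2\cdot(\text{number of covered elements})-(\text{number of components}),$$
so at most $2n$ sets are new at $v$. Let $k_i$ be the number of elements at which $T_i$ is new. Then $\sum_i k_i\le2n^2$.

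The inequality is clear when $k_i\ge1$. If $k_i=0$, then for each $v\notin T_i$ some component $C_v$ of the hypergraph at $v$ contains $T_i$, and $T_i=\bigcap_{v\notin T_i}C_v$. Sets that are not new do not change the components, so $C_v$ is the union of a connected collection of earlier sets that were new at $v$. Add these sets in an order in which each meets the union of the preceding ones. By (2), we get $C_v\in\mathcal S$, and $\phi(C_v)$ is at most the sum of their values. All the $C_v$ contain $T_i\neq\emptyset$, so (2) also gives $\phi(T_i)\le\sum_v\phi(C_v)\le\sum_{j<i}k_j\phi(T_j)$. □

*Proof (of Theorem 3(i)).* For a geometric sequence, Lemma 1 gives $1\le\sum_{j\le i}k_j2^{j-i}$ for each $i$. Summing over $i$ yields $q\le2\sum_jk_j\le8n^2+4$. □

Ring families are crossing families, and for them a quadratic bound is already in [Goemans et al., 2017]. We use this case in the following form.

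**Lemma 2.** *Let $f$ be submodular and let $\mathcal R_1,\dots,\mathcal R_c$ be ring families. Suppose that each set $T$ of a geometric sequence for $f$ lies in some $\mathcal R_i$ on which $f\ge-2nf(T)$. Then the sequence has length $O(cn^2)$.*

*Proof.* Assign each set to such a family. Fix $i$ and let $\mu=\max\{0,-\min_{\mathcal R_i}f\}$. The sets assigned to $\mathcal R_i$ have $f(T)\ge\mu/(2n)$, so at most $1+\log_2(2n)$ of them have $f(T)<\mu$. The others satisfy $f(T)\le f(T)+\mu\le2f(T)$. Taking every second one gives a geometric sequence for $f+\mu$, which is nonnegative on $\mathcal R_i$. Now apply Theorem 3(i). □

### 2.2 Families of bounded depth

Depth is defined through minimizers, but a small perturbation makes it apply to every member of the family.

*Proof (of Theorem 3(ii)).* Let $T\in\mathcal S$ with $f(T)>0$. The submodular function $X\mapsto f(X)+2f(T)\,|X\triangle T|$ has $T$ as its unique minimizer over $\mathcal S$. So $T$ minimizes it over some $\mathcal L(A,B)$ with $|A|,|B|\le d$, and on this ring family $f\ge-2nf(T)$. There are at most $(n+1)^{2d}$ such families, and Lemma 2 applies. □

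The next two lemmas bound the depth of our examples. They are essentially due to [Goemans and Ramakrishnan, 1995] for parity families and to [Nägele et al., 2019] for congruences. We include short proofs. Given $f$, call a set $N$ *negative* if $N\in\mathcal L$ and $f(N)<0$.

**Lemma 3.** *Let $f$ be submodular and nonnegative on $\mathcal S$. Let $Y\subseteq V$ contain a negative set, and let $N_1,\dots,N_k$ be its maximal negative subsets. Then no intersection of one or more of the $N_i$ is in $\mathcal S$. If $\mathcal S$ is a parity family, then $N_1\cup\dots\cup N_k\notin\mathcal S$.*

*Proof.* Let $N\subseteq Y$ be negative. Either $N\subseteq N_i$, or $f(N\cup N_i)\ge0$ by maximality and so $f(N\cap N_i)\le f(N)+f(N_i)$. In both cases $N\cap N_i$ is negative. By induction, the family $\mathcal C$ of all intersections of the $N_i$ consists of negative sets, and so it is disjoint from $\mathcal S$.

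For a parity family, we show by induction on $j$ that no union of $j$ members of $\mathcal C$ is in $\mathcal S$. Let $X$ be a union of $j-1\geq 1$ members and let $C\in\mathcal C$. Then $X\cap C$ is also a union of $j-1$ members. Hence $X$, $C$ and $X\cap C$ lie outside $\mathcal S$, and so does $X\cup C$. □

**Lemma 4.** *(i) A parity family has depth at most 1.*

*(ii) If $m$ is a power of a prime $p$, then $\{S\in\mathcal L:|S|\equiv r\pmod m\}$ has depth at most $m-1$.*

*(iii) The complement in $2^V$ of a union of $d$ ring families has depth at most $d$.*

*Proof.* Let $T$ minimize a submodular function $f$ over $\mathcal S$, and normalize so that $f(T)=0$.

For (i) and (ii), it suffices to find a set $A\subseteq T$ of the stated size that is contained in no negative subset of $T$. The same argument, applied to complements, then gives a set $B\subseteq V\setminus T$ that meets every negative superset of $T$. Every $X\in\mathcal L(A,B)$ then satisfies $f(X)\ge f(X\cap T)+f(X\cup T)\ge0$.

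If $T$ has no negative subset, take $A=\emptyset$. Otherwise apply Lemma 3 with $Y=T$. In case (i), the union of the $N_i$ differs from $T$, and any element of $T$ outside it will do.

In case (ii), take $0\le r<m$ and put $Q(X)=\binom{|X|+m-1-r}{m-1}$. By Lucas' theorem, $Q(X)\not\equiv0\pmod p$ exactly when $|X|\equiv r\pmod m$. By Vandermonde's identity,
$$Q(X)=\sum_{A\subseteq X,\ |A|\le m-1}\binom{m-1-r}{m-1-|A|}.$$
If every $A\subseteq T$ with $|A|\le m-1$ were contained in some $N_i$, inclusion–exclusion would give
$$Q(T)=\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|-1}\,Q\Big(\bigcap_{i\in I}N_i\Big)\equiv0\pmod p.$$
This contradicts $T\in\mathcal S$.

For (iii), Birkhoff's representation theorem describes each ring family by conditions of the forms $u\in X$, $u\notin X$ and $u\in X\Rightarrow v\in X$. The set $T$ violates one condition of each of the $d$ families. Forcing at most $d$ elements in and $d$ elements out preserves these violations, which gives $T\in\mathcal L(A,B)\subseteq\mathcal S$. □

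### 2.3 Triple families

For a triple family, a linear number of ring families is enough, provided that they are chosen after $f$. The same saving underlies the odd cut algorithm of [Benczúr and Fülöp, 2000]. We prove the form that we need.

**Lemma 5.** *Let $\mathcal S$ be a triple family, and let $f$ be submodular and nonnegative on $\mathcal S$. Then $\mathcal S$ is covered by at most $n+2$ ring families on each of which $f\ge0$.*

*Proof.* If there is no negative set, take $\mathcal L$. Otherwise add two dummy elements, one belonging to every set of $\mathcal L$ and one belonging to none. Let $\mathcal R$ be the ring family generated by the negative sets.

We first show that $\mathcal R\cap\mathcal S=\emptyset$. For each element $v$ avoided by some negative set, let $M_v$ be the union of all negative sets avoiding $v$. A triple family is a parity family, so $M_v\notin\mathcal S$ by Lemma 3. Every $X\in\mathcal R$ is a union of intersections of negative sets, and hence $X=\bigcap_{v\notin X}M_v$. Therefore $X$ is either some $M_v$ or the intersection of two strictly larger sets $Y,Y'\in\mathcal R$. In the second case, downward induction on $|X|$ puts $Y$, $Y'$ and $Y\cup Y'$ outside $\mathcal S$, and so $X\notin\mathcal S$.

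Call two elements equivalent if every negative set contains both or neither. We claim that a union of equivalence classes $T\in\mathcal L$ cannot be in $\mathcal S$. Take a maximal chain $R_0\subset\dots\subset R_k$ in $\mathcal R$. The dummy elements ensure that $R_0\subseteq T\subseteq R_k$. Each difference $R_i\setminus R_{i-1}$ lies in one class, since a negative set $N$ splitting it would let us insert $(N\cap R_i)\cup R_{i-1}$ in the chain.

We show that $T\cap R_i\notin\mathcal S$ by induction, starting from $T\cap R_0=R_0$. If $T\cap R_i\ne T\cap R_{i-1}$, then the sets $T\cap R_i$ and $R_{i-1}$ have union $R_i$ and intersection $T\cap R_{i-1}$. Three of these four sets lie outside $\mathcal S$, so $T\cap R_i$ does too. The case $i=k$ is the claim.

Finally, order each class cyclically. Every $T\in\mathcal S$ splits a class, so it contains some element $u$ but not the successor $u'$ of $u$. The $n+2$ ring families $\mathcal L(\{u\},\{u'\})$ thus cover $\mathcal S$, and none of them contains a negative set. □

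Lemmas 2 and 5 together prove Theorem 3(iii).

## 3 Analysis of the algorithm

Consider a run with $t$ updates, so that $h_1,\dots,h_t>0$ and $h_{t+1}=0$. The facts collected here use no assumption on $f$ or $\mathcal S$ other than $f\ge0$ on $\mathcal S$.

Since $\delta_i\ge\delta^*\ge0$, we have $g_i>0$ for $i\le t$. The choice of $S_i$ gives
$$h_i\ge g_j(\delta_i-\delta_{j+1})\qquad(i\le j\le t),\tag{3}$$
with equality for $j=i$. Taking $j=i+1$ yields Radzik's inequality
$$\frac{h_{i+1}}{h_i}+\frac{g_{i+1}}{g_i}\le1\qquad(i<t).\tag{4}$$
In particular, $\delta_i$, $h_i$ and $g_i$ are strictly decreasing, the sets $S_1,\dots,S_t$ are distinct, and $g_{i+1}h_{i+1}\le g_ih_i/4$.

For $e\le t$, denote the slack of $S_j$ at the point $\delta_{e+1}a$ by
$$D^e_j=f(S_j)-\delta_{e+1}g_j=g_j(\delta_{j+1}-\delta_{e+1}).$$
This point violates no inequality by more than $h_{e+1}\le h_e$. Together with (3), this gives
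$$h_{j+1}\le D_j^e\le\frac{g_j}{g_e}\,h_{j+1}\quad(j<e),\qquad\qquad -h_e\le D^e_j\le0\quad(j\ge e).\tag{5}$$

### 3.1 Crossing families

The error term of Theorem 2 is too large for a quadratic bound, so we treat this case directly. We split the iterations as in [Goemans et al., 2017] and then use Lemma 1.

**Theorem 4.** *If $\mathcal S$ is a crossing family, then $\tau(\mathcal S)\le16n^2+O(n\log^2n)$.*

*Proof.* We use a lemma of Goemans (see [Radzik, 1998], or Lemma 3 of [Goemans et al., 2017]): a sequence of sets with $0<a(T_{i+1})\le\frac23a(T_i)$ has length $O(n\log n)$. It implies that $g_{j+1}\le\frac23g_j$ for only $O(n\log n)$ indices $j$.

Let $L=O(\log n)$ be the least integer with $3^{L-1}\ge8n^2+4$. Call $i$ *good* if $i+L\le t$ and $g_{j+1}>\frac23g_j$ for all $i\le j<i+L$. All but $O(n\log^2n)$ indices are good.

Let $i$ be good and put $e=i+L$. For $i\le j<e$, inequality (4) gives $h_{j+1}<h_j/3$. Hence each of the steps $\delta_j-\delta_{j+1}=h_j/g_j$ is more than twice the next one, and summing steps gives $D^e_{j+1}\le D^e_j/2$. Also $D^e_i\ge h_{i+1}\ge3^{L-1}h_e$. The function $\phi=f-\delta_{e+1}a+h_e$ is submodular and nonnegative on $\mathcal S$, and by (5) it satisfies
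$$\phi(S_j)\le\big(2^{i-j}+3^{1-L}\big)\,\phi(S_i)\qquad(i\le j\le t).$$

Apply Lemma 1 to the reversed sequence $S_t,\dots,S_1$, and let $k_j$ be the weight of $S_j$. Since $\phi(S_i)>0$ and $3^{1-L}\sum_jk_j\le\frac12$, we obtain $\sum_{j\ge i}k_j2^{i-j}\ge\frac12$. The weights are the same for all good $i$. Summing over them shows that there are at most $4\sum_jk_j\le16n^2+8$ good indices. □

### 3.2 One function for the whole run

We now prove Theorem 2. The first step handles a stretch of iterations, with a loss that depends on how much the slopes $g_j$ vary.

**Lemma 6.** *For $1\le s\le e\le t$, there is a set $J\subseteq\{s,\dots,e-1\}$ with $|J|\ge\frac{e-s}2-\log_2\frac{g_s}{g_e}$ such that $D^e_{j'}\le D^e_j/2$ for all $j<j'$ in $J$.*

*Proof.* Put $\Delta_j=\delta_j-\delta_{e+1}$, and let $J$ consist of the indices $j\in\{s,\dots,e-1\}$ with $\Delta_{j+1}\le\Delta_j/2$. Since $D^e_j=g_j\Delta_{j+1}$, the halving property holds. To bound $|J|$, consider
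$$\Phi_j=\frac{g_jh_j}{\Delta_j}=g_j^2\Big(1-\frac{\Delta_{j+1}}{\Delta_j}\Big)\qquad(s\le j\le e).$$
If $j\in J$, then $\Phi_{j+1}\le g_j^2\le2\Phi_j$. For the other $j<e$, the inequality $g_{j+1}h_{j+1}\le g_jh_j/4$ gives $\Phi_{j+1}\le\Phi_j/2$. Hence
$$g_e^2=\Phi_e\le2^{2|J|-(e-s)}\,\Phi_s\le2^{2|J|-(e-s)}\,g_s^2.\qquad\square$$

To join stretches, we use the sensitivity theorem of [Cook et al., 1986] (see [Schrijver, 1986, Theorem 10.5]) in the following special case.

> If a feasible system of linear inequalities in $n$ variables has coefficients in $\{0,\pm1\}$, and $y$ violates each inequality by at most $\varepsilon$, then the system has a solution $z$ with $\|z-y\|_\infty\le n\cdot n!\cdot\varepsilon$.

*Proof (of Theorem 2).* Assume $t\ge1$, and put $K=2n^2\,n!$, so that $\log K=O(n\log n)$.

*Blocks.* Call $e\le t$ a *pivot* if the characteristic vector of $S_e$ is not spanned by those of $S_{e+1},\dots,S_t$. Let $e_1<\dots<e_c=t$ be the pivots, where $c\le n$, and let $e_0=0$. Block $b$ consists of the indices $j$ with $e_{b-1}<j\le e_b$. Write
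$$R_b=S_{e_b},\qquad H_b=h_{e_b},\qquad y_b=\delta_{e_b+1}\,a,$$
and put $H_0=\infty$. For $j$ in block $b$, abbreviate $D_j^{e_b}=f(S_j)-y_b(S_j)$ to $D_j$.

The characteristic vector of such an $S_j$ is a linear combination of those of $R_b,\dots,R_c$. By Cramer's rule, the absolute values of the coefficients sum to at most $n\cdot n!\le K/2$. It follows that $g_j\le Kg_{e_b}$, and (5) gives
$$H_b\le D_j\le KH_{b-1}\qquad(e_{b-1}<j<e_b).\tag{6}$$
Lemma 6 provides a set $J_b$ in each block, with
$$\sum_b|J_b|\ge\frac{t-c}2-c\log_2K=\frac t2-O(n^2\log n).$$

*The point $x$.* Choose $x\in P_{\mathcal S}(f)$ to minimize the slack of $R_c$, subject to this the slack of $R_{c-1}$, and so on down to $R_1$. Each of these linear programs is feasible and bounded. Let $\sigma=f-x$, and define
$$E_b=\max\{H_b,\sigma(R_b),\dots,\sigma(R_c)\},\qquad E_{c+1}=0.$$
By the second part of (5),
$$|y_b(R_{b'})-x(R_{b'})|\le H_b+\sigma(R_{b'})\qquad(b'\ge b).\tag{7}$$
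Expressing $S_j$ through $R_b,\dots,R_c$ once more, we deduce that
$$|\sigma(S_j)-D_j|\le KE_b\qquad\text{for all $j$ in block $b$.}\tag{8}$$

To control $E_b$, consider the system
$$z\in P_{\mathcal S}(f),\qquad z(R_{b'})=x(R_{b'})\quad\text{for all }b'>b.$$
It has the solution $x$. By (7), the point $y_b$ violates it by at most $H_b+E_{b+1}$. The sensitivity theorem gives a solution $z$ with $\|z-y_b\|_\infty\le n\cdot n!\,(H_b+E_{b+1})$. Now $y_b(R_b)=f(R_b)$, and the choice of $x$ gives $\sigma(R_b)\le f(R_b)-z(R_b)$. Therefore
$$E_b\le K\max\{H_b,E_{b+1}\}.\tag{9}$$

*The sequence.* Keep an index $j\in J_b$ if $D_j\ge5KE_b$, and discard it otherwise. By (8), a kept index satisfies $\frac45D_j\le\sigma(S_j)\le\frac65D_j$.

Any two kept indices $j<j'$ satisfy $D_{j'}\le D_j/2$. Within a block this is Lemma 6. If $j$ is in block $b$ and $j'$ is in a later block, then (6) gives $D_{j'}\le KH_b\le D_j/5$. So $\sigma$ drops by a factor of at least $\frac83$ over any two consecutive steps between kept indices. Every second kept set, taken in reverse order, thus gives a geometric sequence for $\sigma$.

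*The discarded indices.* Put $\mu_b=\min\{E_b,H_{b-1}\}/H_b\ge1$. By (6), the discarded indices of block $b$ have $H_b\le D_j\le5K\mu_bH_b$. Their values $D_j$ at least halve each time, so there are at most $1+\log_2(5K\mu_b)$ of them.

Let $\rho_b=E_b/H_b$. Then $\mu_1=\rho_1$, and for $b\ge2$ inequality (9) gives
$$\mu_b=\frac{E_b\,H_{b-1}}{H_b\max\{H_{b-1},E_b\}}\le K\,\frac{\rho_b}{\rho_{b-1}}.$$
The product telescopes, and $\rho_c\le K$ by (9), so $\prod_b\mu_b\le K^c$. In total, $O(c\log K)=O(n^2\log n)$ indices are discarded. The geometric sequence therefore has length at least $t/4-O(n^2\log n)$. □

*Proof (of the upper bounds in Theorem 1).* Part (i) is Theorem 4. In the other cases, the function $f-x$ from Theorem 2 is submodular and nonnegative on $\mathcal S$. Theorem 3 then gives $t=O(n^3)$ for triple families, and $t=O(n^{2d+2})$ for families of depth at most $d$, where $d\ge1$ is fixed. By Lemma 4, parity families correspond to $d=1$, and congruences modulo a prime power $m$ correspond to $d=m-1$. □

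## 4 Lower bounds

We place a square grid of sets above each of $M$ sets of equal size, and force the algorithm to visit every point of every grid. The grids do not interfere with each other, because the sets that must be given low values to maintain submodularity lie outside $\mathcal S$. The term that couples the two parts of the ground set is similar to a device in [Chakrabarty et al., 2022].

Let $F,U,W_1,\dots,W_\ell,W'_1,\dots,W'_\ell$ be disjoint subsets of $V$, all nonempty except possibly $U$. For $A\subseteq U$ and $0\le i,j\le\ell$, put
$$S(A,i,j)=F\cup A\cup W_1\cup\dots\cup W_i\cup W'_1\cup\dots\cup W'_j.$$
These sets form a ring family $\mathcal R$.

**Theorem 5.** *Suppose that there is a nonempty family $\mathcal S_0\subseteq2^U$ such that $S(A,i,j)\in\mathcal S$ if and only if $A\in\mathcal S_0$. Suppose also that some $w\in\mathbb R^U$ has exactly $M$ minimizers over $\mathcal S_0$, all of the same size. Then $\tau(\mathcal S)\ge M(\ell+1)^2$, and this is witnessed by a nonnegative submodular function with $f(\emptyset)=0$.*

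*Proof.* Let $\mathcal A$ be the family of minimizers, $\kappa$ their size and $w_0$ their weight.

*The direction.* Choose an integer vector $a$ with $a(F)=a(W_i)=\ell+1$ and $a(W'_j)=-1$ for all $i,j$, and with value $2^k(\ell+1)^2$ on the $k$th element of $U$. Then
$$a(S(A,i,j))=a(A)+(\ell+1)(i+1)-j,$$
so $a$ takes distinct positive integer values on $\mathcal R$. List the $t=M(\ell+1)^2$ sets with $A\in\mathcal A$ as $S_1,\dots,S_t$, in decreasing order of $g_k=a(S_k)$.

Let $\theta=1/(1+\|a\|_1)$. For fixed $k$, the quantity
$$g_{k'}(\theta^{k'+1}-\theta^k)\tag{10}$$
is nonnegative for $k'<k$, less than $-\theta^k(g_k-1)$ for $k'=k$, and greater than $-\theta^k(g_k-1)$ for $k'>k$. So it has a unique, negative minimum at $k'=k$. Consequently the convex function
$$\psi(z)=\max_k\{g_k\theta^{k+1}+\theta^k(z-g_k)\}$$
satisfies $\psi(g_k)=g_k\theta^{k+1}\in(0,1)$ for every $k$.

*The function on $\mathcal R$.* For $S=S(A,i,j)$, define
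$$f_0(S)=\Lambda\,(w(A)-w_0)-(|A|-\kappa)^2-(|A|-\kappa)(i+j)+\mathbf 1[A\in\mathcal A]\,\psi(a(S)),$$
where $\Lambda$ is large enough that $f_0(S)\ge1$ whenever $A\in\mathcal S_0\setminus\mathcal A$. Note that $f_0(S_k)=g_k\theta^{k+1}$.

Since $\mathcal R$ is a product of chains, it suffices to check submodularity on unit squares. The first term is modular, and there are three cases.

i. *Two elements of $U$ are added.* The second term satisfies the submodular inequality with a surplus of 2, and the third holds with equality. The last term takes values in $[0,1]$, so it costs at most 2.

ii. *An element $u\in U$ is added, and $i$ or $j$ is increased.* The third term has a surplus of 1, and the second holds with equality. At most one of $A$ and $A\cup\{u\}$ is in $\mathcal A$, so the last term costs at most 1.

iii. *Both $i$ and $j$ are increased.* Only the last term matters, and convexity gives $\psi(z+\ell+1)+\psi(z-1)\ge\psi(z)+\psi(z+\ell)$.

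As $a>0$ on $\mathcal R$, we can choose $C\geq 0$ such that $f_1=f_0+Ca$ is nonnegative on $\mathcal R$.

*The extension to $2^V$.* This step is standard. Choose $\lambda$ such that $f_1(S)+\lambda|S|$ is nondecreasing on $\mathcal R$. For $X\subseteq V$, let $\bar X$ be the smallest member of $\mathcal R$ containing $X\cap S(U,\ell,\ell)$. We have $\overline{X\cup Y}=\bar X\cup\bar Y$ and $\overline{X\cap Y}\subseteq\bar X\cap\bar Y$. Hence $f_1(\bar X)+\lambda|\bar X|-\lambda|X|$ is a submodular extension of $f_1$.

The number of conditions in Birkhoff's description of $\mathcal R$ that a set violates is a submodular function vanishing exactly on $\mathcal R$. Add a large multiple of it, so that all values outside $\mathcal R$ exceed $(C+1)\|a\|_1$. Finally lower the value at $\emptyset\notin\mathcal R$ to 0, which preserves submodularity. Call the result $f$.

*The run.* Start at $\delta_1=C+\theta$, and suppose that $\delta_k=C+\theta^k$ for some $k\le t$. No inequality outside $\mathcal R$ is violated. On $\mathcal R$ we have $f-\delta_ka=f_0-\theta^ka$. This is positive when $A\in\mathcal S_0\setminus\mathcal A$, and it equals (10) at $S_{k'}$. So $S_k$ is the unique most violated set, and $\delta_{k+1}=C+\theta^{k+1}$. The algorithm therefore visits all of $S_1,\dots,S_t$. □

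*Proof (of the lower bounds in Theorem 1).* We apply Theorem 5 three times.

*Crossing families.* Take $\mathcal S=2^V$ and $U=\emptyset$, and let the other blocks be singletons. Then $M=1$ and $\ell=\Theta(n)$.

*Congruences.* Let $\mathcal S=\{S:|S|\equiv r\pmod m\}$ with $m\ge2$ fixed. Choose $F$ with $1\le|F|\le m$ and $|F|\equiv r+1\pmod m$. Take $|U|=\lfloor n/2\rfloor$, and $2\ell=\Theta(n)$ grid blocks of size $m$. Then $\mathcal S_0=\{A:|A|\equiv m-1\pmod m\}$. With $w$ the all-ones vector, $M=\binom{|U|}{m-1}$, which gives $\Omega(n^{m+1})$ iterations. The case $m=2$, $r=1$ proves (ii).

*Depth $d$.* Let $U$ be the disjoint union of sets $P_1,Q_1,\dots,P_d,Q_d$ of size $k=\lfloor n/(4d)\rfloor$, and let
$$\mathcal S=\{S\subseteq V : S\cap P_i\ne\emptyset\text{ and }Q_i\not\subseteq S\text{ for }i=1,\dots,d\}.$$
This is the complement of the union of the $d$ ring families $\{S:S\cap P_i=\emptyset\text{ or }Q_i\subseteq S\}$. It has depth at most $d$ by Lemma 4, and it is a parity family when $d=1$. Let $w$ be $1$ on each $P_i$ and $-1$ on each $Q_i$. Its minimizers contain one element of each $P_i$ and all but one element of each $Q_i$, so $M=k^{2d}$. With singleton blocks we have $\ell=\Theta(n)$, and we get $\Omega(n^{2d+2})$ iterations. This proves (iii) and (iv). □

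In these examples, $f-Ca$ is nonnegative on $\mathcal S$ and $S_t,\dots,S_1$ is a geometric sequence for it. So the orders in Theorem 3 are also tight, for fixed $d$. For the family of sets of size $\lfloor n/2\rfloor$, taking $|F|=1$, $U=V\setminus F$, $\ell=0$ and $w=0$ gives at least $\binom{n-1}{\lfloor n/2\rfloor-1}$ iterations, as claimed in the introduction.

## 5 Open questions

For congruences modulo a prime power $m\ge3$, we have not determined the exact exponent, which lies between $m+1$ and $2m$. For $m=2$ the lower value is the right one. It would be right in general if Lemma 5 extended to these families with $O(n^{m-1})$ ring families.

Our exponential example is a family on which a single iteration is hard, and our polynomial bounds rest on the structure that makes an iteration easy. We do not know whether this connection is necessary. If every submodular function can be minimized over $\mathcal S$ with polynomially many evaluations, must $\tau(\mathcal S)$ be polynomial in $n$? By Theorem 2, it would be enough to bound the length of geometric sequences in $\mathcal S$.
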